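\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}

\title{A stable nonuniform fast Fourier transform based on approximate polynomial division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By dividing local polynomials by polynomials that vanish at the samples, we compute a nonuniform discrete Fourier transform with $N$ frequencies and $M$ arbitrary samples, in any fixed dimension $d$, to a precision $\epsilon$. After planning, the cost is one FFT plus $(\log\log(1/\epsilon))^{2d+o(1)}$ operations per sample and frequency, whereas gridding needs $\Oh(\log^d(1/\epsilon))$ operations per sample. The error bound holds in floating-point arithmetic with $(1+o(1))\log_2(1/\epsilon)+\log_2\log_2(NM)$ bits, however clustered or degenerate the samples are. The main tool is a multivariate division step, built from a fundamental solution of a partial difference equation, whose conditioning is bounded independently of the samples. We obtain sharper bounds for perturbed grids and also treat transforms of types I and III.
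\end{abstract}

\section{Introduction}
Fourier sums at scattered points arise in tomography, magnetic resonance imaging, and particle simulations, often in two or three dimensions and with strongly clustered points~\cite{BMK}. The task of evaluating them is the nonuniform discrete Fourier transform (NUDFT), and a fast approximate algorithm for it is a nonuniform fast Fourier transform (NUFFT). In this paper, we reduce the precision-dependent cost of a numerically stable NUFFT from a power of $\log(1/\epsilon)$ to a power of $\log\log(1/\epsilon)$.

Fix a dimension $d\geq1$, on which all implied constants may depend. Let $n\geq2$ be a power of two, which can be arranged by zero padding, and let $N=n^d$. Given samples $x_0,\ldots,x_{M-1}\in[0,1]^d$ and coefficients $\underline c$, we want
\begin{equation}\label{eq:nudft}
\underline f=\tilde F_2\underline c,\qquad (\tilde F_2)_{jk}=e^{-2\pi i k\cdot x_j},\qquad 0\leq j<M,\quad k\in\{0,\ldots,n-1\}^d.
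\end{equation}
This is one of three standard tasks:
\begin{itemize}
\item NUDFT-I: multiply by $\tilde F_2^{\intercal}$ (Section~\ref{sec:one}).
\item NUDFT-II: multiply by $\tilde F_2$, as in~\eqref{eq:nudft} (Section~\ref{sec:two}).
\item NUDFT-III: replace the integer frequencies by arbitrary ones in $[0,n]^d$ (Section~\ref{sec:three}).
\end{itemize}
For a working precision $\epsilon$, write
\[
p=\log_2(1/\epsilon),\qquad L=\log_2p.
\]
We assume that $p$ exceeds a suitable constant depending on $d$, decreasing $\epsilon$ if necessary.

Ruiz-Antol\'in and Townsend~\cite{RT} approximate $\tilde F_2$ entrywise to within $\epsilon$ by $K=\Oh(p/\log p)$ diagonally scaled FFTs when $d=1$, and by $K^2$ of them when $d=2$. Gridding, analyzed by Dutt and Rokhlin~\cite{DR} and refined in~\cite{BMK}, costs $\Oh(N\log N+Mp^d)$ operations. Our main result improves on both.

\begin{theorem}\label{thm:main}
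For arbitrary samples, after a planning stage of $(N+M)(p+\log(NM))^{\Oh(1)}$ bit operations, the NUDFT-II can be computed with at most one FFT of size $2^dN$ and
\begin{equation}\label{eq:cost}
\Oh\big((N+M)L^{2d}(\log L)^{2d+1}\big)
\end{equation}
further additions and multiplications by stored constants. In floating-point arithmetic with
\begin{equation}\label{eq:bits}
p+\Oh(p/\log L)+\log_2\log_2(NM)
\end{equation}
significant bits, the computed vector satisfies $\|\underline f^{\rm approx}-\underline f\|_\infty\leq\epsilon\|\underline c\|_1$.
\end{theorem}

The leading term of~\eqref{eq:bits} is optimal, since $p-\Oh(1)$ bits are needed just to store the answer. When $M=\Oh(N)$, the total cost is $\Oh(N\log N)$ for all $p\leq\exp((\log N)^{1/(2d+1)})$. The corresponding range for gridding is $p=\Oh((\log N)^{1/d})$. In particular, for $\epsilon=1/N$ the cost falls from $\Oh(N\log^dN)$ to $\Oh(N\log N)$.

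Both bounds improve for unclustered samples, such as the perturbed grids of~\cite[Thm.~A.2]{RT}.

\begin{theorem}\label{thm:grid}
If every cube of side $1/n$ contains $\Oh(1)$ samples, then Theorem~\ref{thm:main} holds with $\Oh(NL^2/\log L)$ in place of~\eqref{eq:cost} and with $\Oh(L^2/\log L)$ in place of $\Oh(p/\log L)$ in~\eqref{eq:bits}.
\end{theorem}

Here is the idea behind Theorem~\ref{thm:main}. One FFT reduces~\eqref{eq:nudft} to evaluating many polynomials of degree $\Oh(p)$ in each variable. Let $P$ be one of them, and let $g\neq0$ be a polynomial of somewhat lower degree that vanishes on a group of its evaluation points. Multiplication by $g$ acts on coefficient arrays as a difference operator. If $E$ is a fundamental solution of this operator and $h$ is the restriction of $E*P$ to the box of exponents of $P$, then
\begin{equation}\label{eq:idea}
P-gh\ \text{ is supported near the faces of that box.}
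\end{equation}
The terms near the far faces are negligible at the points, and each remaining face holds a polynomial of low degree in one variable. Moreover, $E$ can be bounded in terms of the degrees alone, for every normalized $g$. We can therefore repeat the step without any separation or genericity hypothesis.

The closest earlier work concerns polynomial evaluation. Moroz~\cite{Mo} combines local approximations with remainder trees~\cite{BM} to evaluate univariate polynomials in quasi-linear bit complexity, with a word length of $\Oh(p+\log N)$. We borrow this two-stage strategy. For $d=1$ a polylogarithmic dependence on $p$ is implicit in it, and our main addition there is the word length~\eqref{eq:bits}. In several variables, evaluation with precomputation has quasi-linear cost in \emph{exact} arithmetic, by~\cite{NRS,HL1} for generic points and by van der Hoeven and Lecerf~\cite{HL2} for arbitrary points. Applied to local polynomials, these results also give exact operation counts that are polylogarithmic in $p$, but no bound on the precision required. Our use of several degree profiles at once parallels the use of several monomial orders in~\cite{HL2}. Ghosh, Harsha, Herdade, Kumar, and Saptharishi~\cite{GHHKS} evaluate multivariate polynomials numerically, without precomputation, by passing to finite fields. On local polynomials, their bound exceeds the input size by a factor $p^{o(1)}$. They also ask about extending Moroz's approach to higher dimensions. Finally, the recent $o(N\log N)$ Fourier transform of~\cite{OA} assumes exact arithmetic and concerns the FFT term, and we do not use it.

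For $d\geq2$ we know of no earlier finite-precision NUFFT whose overhead is polylogarithmic in $p$. Our results are asymptotic. We have not implemented the algorithm and do not expect it to beat gridding in double precision.

Section~\ref{sec:two} constructs the type II transform, first for samples near a grid (Section~\ref{sec:grid}) and then for arbitrary samples (Section~\ref{sec:general}). Section~\ref{sec:other} treats types I and III. The bound on fundamental solutions is proved in Appendix~\ref{sec:app}.

\section{The nonuniform transform of type II}\label{sec:two}
Choose powers of two $q$ and $m$ with
\[
2p\leq q<4p,\qquad L(\log_2L)^2\leq m<2L(\log_2L)^2,
\]
and put
\[
s=q/m,\qquad T=16q,\qquad \Lambda=m^s.
\]
Since $\Lambda\geq\max(q,2^s)$, factors $q^{\Oh(1)}$ and $2^{\Oh(s)}$ can be absorbed into $\Lambda^{\Oh(1)}$. Also,
\begin{equation}\label{eq:budget}
\Lambda^{\Oh(L)}=2^{\Oh(pL\log m/m)}=2^{\Oh(p/\log L)},\qquad\text{so}\qquad 2^{-q}\Lambda^{\Oh(L)}\leq\epsilon/2.
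\end{equation}
We identify a polynomial $P$ with its array of coefficients and write $\|P\|_\infty$ for their largest modulus. A bound on the degree applies to each variable separately. Exponentials of vectors are taken entrywise, and $\mathbf 1=(1,\ldots,1)$.

\subsection{Linear circuits and rounding errors}
Our algorithms are \emph{linear circuits}. Such a circuit is a directed acyclic graph with in-degrees and out-degrees at most two and a complex weight on each edge. Each vertex other than an input forms the weighted sum of its predecessors. The \emph{size} is the number of edges, which bounds the operation count up to a constant factor. The \emph{depth} is the length of a longest path. Long sums and multiple copies are implemented by balanced binary trees.

If a circuit computes the matrix $C$, let $C^+$ be the matrix that it computes when every weight is replaced by its modulus. The \emph{growth} of the circuit is the largest entry of $C^+$, and its \emph{gain} is the largest row sum of $C^+$. Gains are submultiplicative under composition. A circuit of growth $G_1$ followed by one of gain $G_2$ has growth at most $G_1G_2$.

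We use the standard rounding model, without overflow or underflow. Every stored weight, product, and sum has relative error at most $u$, where $u=\Oh(2^{-B})$ for $B$ significant bits~\cite[Sec.~3.6]{Hi}. The following estimate is standard.

\begin{lemma}\label{lem:round}
If a circuit for $C$ has depth $D$ and growth $G$, and $3Du\leq1$, then its computed output differs from $C\underline c$ by at most $6DuG\|\underline c\|_1$ in each entry.
\end{lemma}
\begin{proof}
Expand an output as a sum over paths from the inputs. Rounding multiplies each term by at most $3D$ factors $1+\theta$ with $|\theta|\leq u$, and $(1+u)^{3D}-1\leq6Du$.
\end{proof}

A radix-two FFT joins each input to each output by one path of unimodular weight, so its growth is $1$. We perform all convolutions by FFTs. On arrays with sides $\Oh(q)$, convolution with a fixed array $H$ then has depth $\Oh(L)$, gain $q^{\Oh(1)}\|H\|_\infty$, and size $\Oh(L)$ per entry of the padded array.

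\subsection{Local polynomials via windowing}\label{sec:local}
Put $t_j=2nx_j$ and $\xi_k=-\pi(k-\tfrac n2\mathbf 1)/n\in[-\pi/2,\pi/2]^d$, so that
\[
(\tilde F_2)_{jk}=e^{-\pi in\mathbf 1\cdot x_j}\,e^{i\xi_k\cdot t_j}.
\]
The function $\sum_kc_ke^{i\xi_k\cdot t}$ has period $2n$ in each variable. One FFT of size $2^dN$, followed by copying, gives its values on $I=\ZZ^d\cap[-T/2,2n+T/2)^d$.

Say that a circuit \emph{interpolates with error $\eta$} if, for every $\xi\in[-\pi/2,\pi/2]^d$, it maps $(e^{i\xi\cdot l})_{l\in I}$ to $(e^{i\xi\cdot t_j})_j$ with entrywise error at most $\eta$. The FFT, followed by such a circuit and a unimodular scaling, approximates $\tilde F_2$ entrywise to within $\eta$. The growth of this composition is at most the gain of the interpolating circuit.

To localize the interpolation, we use the window
\[
W(t)=T^{-1/2}\int_{-T/8}^{T/8}e^{-\pi(t-y)^2/T}\,dy,\qquad \Omega(t)=\prod_{r=1}^de^{\pi it_r}W(t_r).
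\]
We have $0<W\leq1$ everywhere and $W\geq1/4$ on $[-T/8,T/8]$. Given data $\phi_l$, let $U$ be the polynomial of degree less than $T$ with
\begin{equation}\label{eq:U}
U(e^{2\pi il/T})=\Omega(l)\phi_l,\qquad l\in\ZZ^d\cap[-T/2,T/2)^d.
\end{equation}
An inverse FFT computes $U$ with size $\Oh(T^dL)$, depth $\Oh(L)$, and gain at most $1$.

\begin{lemma}\label{lem:window}
If $\phi_l=e^{i\xi\cdot l}$ with $\xi\in[-\pi/2,\pi/2]^d$, then
\[
U(e^{2\pi it/T})/\Omega(t)=e^{i\xi\cdot t}+\Oh(2^{-q}),\qquad \|t\|_\infty\leq T/8.
\]
\end{lemma}
\begin{proof}
Both sides factor over the coordinates, so take $d=1$. Let $\psi(t)=\Omega(t)e^{i\xi t}$ and let $\Psi$ be its $T$-periodization. The Fourier transform of $W$ satisfies $|\widehat W(\eta)|\leq(T/4)e^{-\pi T\eta^2}$. Hence the Fourier coefficients of $\Psi$ satisfy
\[
|\Psi_\nu|\leq\tfrac14e^{-\pi(\nu-\nu_0)^2/T},\qquad \nu_0=T\left(\tfrac12+\tfrac{\xi}{2\pi}\right)\in[T/4,3T/4].
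\]
The moduli with $\nu\notin[0,T)$ sum to $\Oh(e^{-\pi T/16})=\Oh(e^{-\pi q})$.

For $|t|\geq T/2$ we have $W(t)\leq\sqrt T e^{-\pi(|t|-T/8)^2/T}$, so $\Psi-\psi=\Oh(e^{-\pi q})$ on $[-T/2,T/2]$. Thus $U_0(\zeta)=\sum_{0\leq\nu<T}\Psi_\nu\zeta^\nu$ satisfies $U_0(e^{2\pi it/T})=\psi(t)+\Oh(e^{-\pi q})$ on that interval. By~\eqref{eq:U}, the polynomial $U-U_0$ is $\Oh(e^{-\pi q})$ at the $T$th roots of unity. Its coefficients obey the same bound, so it is $\Oh(Te^{-\pi q})=\Oh(2^{-q})$ on the unit circle. Finally, divide by $\Omega(t)$, whose modulus is at least $1/4$.
\end{proof}

By translation, the lemma applies around any center $l_0\in\ZZ^d$.

\subsection{Samples near an equispaced grid}\label{sec:grid}
For unclustered samples we can replace high monomials by their interpolants, as in the reshaping of~\cite{NRS}. We use a tree of large radix, following~\cite{Ho}. The interpolants are controlled by the classical Paley--Wiener perturbation argument, which rests on the Taylor expansion discussed in~\cite[Sec.~2.1.1]{RT}.

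\begin{lemma}\label{lem:grid}
Let $\tau\leq T$ be a power of two, and fix points $t\in(\mathbb R/\tau\ZZ)^d$ with $\Oh(1)$ of them in each unit cube. There is a circuit that maps any $U$ of degree less than $\tau$ to the exact values $U(e^{2\pi it/\tau})$. It has size $\Oh(\tau^dL^2/\log L)$, depth $\Oh(L^2)$, and gain $2^{\Oh(L^2/\log L)}$.
\end{lemma}
\begin{proof}
After splitting the points into $\Oh(1)$ sets and adding dummy points, we may assume that they are $l+\delta_l$ with $\|\delta_l\|_\infty\leq1/2$, one for each $l\in(\ZZ/\tau\ZZ)^d$. For $\sigma$ dividing $\tau$, a \emph{$\sigma$-group} consists of the $\sigma^d$ points with $l$ in a given coset of $(\tau/\sigma)\ZZ^d$. Let $\kappa$ be the least power of two with $\kappa\geq\max(8d,L^{1/d})$.

Suppose that $\sigma\leq\max(1,\tau/\kappa)$. On a $\sigma$-group, the interpolation matrix for degree less than $\sigma$ is
\[
A_{l\nu}=A^0_{l\nu}\,e^{2\pi i\nu\cdot\delta_l/\tau},\qquad A^0_{l\nu}=e^{2\pi i\nu\cdot l/\tau},
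\]
where $\sigma^{-d/2}A^0$ is unitary and $0\leq\nu_r\leq\tau/\kappa$. Expanding the second factor in its Taylor series writes $A$ as a sum of diagonally scaled copies of $A^0$. This gives
\[
\|A-A^0\|_2\leq\sigma^{d/2}(e^{\pi d/\kappa}-1)\leq\sigma^{d/2}/2.
\]
Hence every monomial has an interpolant on the group whose coefficients have modulus at most $2$.

We keep, for each $\sigma'$-group, a polynomial $P$ of degree less than $2\sigma'$ that agrees with $U$ there, starting with $\sigma'=\tau$. Put $\sigma=\max(1,\sigma'/\kappa)$ and write $P=\sum_\alpha\zeta^{\sigma\alpha}P_\alpha$, with $(2\sigma'/\sigma)^d$ pieces of degree less than $\sigma$. For each $\sigma$-group inside the $\sigma'$-group, replace every $\zeta^{\sigma\alpha}$ by its interpolant. The result has degree less than $2\sigma$ and the correct values.

To compute these sums, transform each $P_\alpha$ once, accumulate entrywise products, and apply one inverse FFT per $\sigma$-group. Over all groups, this has size $\Oh(\tau^d(L+\kappa^d))=\Oh(\tau^dL)$, depth $\Oh(L)$, and gain $q^{\Oh(1)}$. After $\Oh(L/\log L)$ stages we reach $\sigma=1$ and evaluate directly.
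\end{proof}

Now assume the hypothesis of Theorem~\ref{thm:grid}. If $n\leq T$, apply Lemma~\ref{lem:grid} to $\sum_kc_k\zeta^k$ with $\tau=n$ and the points $-nx_j$. If $n>T$, assign each $t_j$ to a nearest center in $(T/4)\ZZ^d\cap[0,2n]^d$, and apply Lemmas~\ref{lem:window} and~\ref{lem:grid} with $\tau=T$ at each of these $\Oh(N/T^d)$ centers.

In both cases we approximate $\tilde F_2$ entrywise to within $\epsilon/2$, using at most one large FFT and $\Oh(NL^2/\log L)$ further operations. The depth is $\Oh(\log N+L^2)$ and the growth is $2^{\Oh(L^2/\log L)}$. Together with Lemma~\ref{lem:round}, this proves Theorem~\ref{thm:grid}, apart from the planning cost (see Section~\ref{sec:details}).

\subsection{Samples in arbitrary position}\label{sec:general}
The preceding argument fails for general samples. If a group has more than $\sigma$ distinct points that differ only in their first coordinate, then $\zeta_1^\sigma$ has no interpolant of degree less than $\sigma$. A small perturbation restores existence, but the coefficients blow up as the perturbation shrinks. We therefore use~\eqref{eq:idea} in place of interpolation.

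\subsubsection{Division via a fundamental solution}
A \emph{shape} is a tuple $b=(b_1,\ldots,b_d)$ of powers of two with $1\leq b_r\leq s$. Its \emph{volume} is $|b|=b_1\cdots b_d$. If $b_r\geq2$, let $b^{(r)}$ be the shape obtained by halving $b_r$.

Let $\mathcal P_b$ be the space of polynomials of degree less than $mb_r$ in $w_r$ for every $r$. An element of $\mathcal P_b$ is \emph{$r$-thin} if its degree in $w_r$ is less than $2b_r$. For $z$ in the closed unit polydisc, put
\[
w^b(z)=(2^{-s/b_1}z_1,\ldots,2^{-s/b_d}z_d).
\]
Since $ms=q$, every monomial outside $\mathcal P_b$ has modulus at most $2^{-q}$ at $w^b(z)$.

\begin{lemma}\label{lem:divide}
Let $Z$ be a set of fewer than $|b|$ points in the closed unit polydisc. For each $r$ with $b_r\geq2$, there is a linear map $R_r$ from $\mathcal P_b$ to the $r$-thin elements of $\mathcal P_{b^{(r)}}$ such that
\begin{equation}\label{eq:divide}
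\Big|P(w^b(z))-\sum_r(R_rP)\big(w^{b^{(r)}}(z)\big)\Big|\leq2^{-q}\Lambda^{\Oh(1)}\|P\|_\infty,\qquad z\in Z,\quad P\in\mathcal P_b.
\end{equation}
These maps have circuits of depth $\Oh(L)$, gain $\Lambda^{\Oh(1)}$, and size $\Oh(m^d|b|L)$. On inputs that are $r'$-thin for a given $r'$, the size is $\Oh(m^d|b|)$.
\end{lemma}
\begin{proof}
By counting dimensions, there is a polynomial $g$ of degree less than $b_r$ in each $w_r$ that vanishes on $w^b(Z)$ and has $\|g\|_\infty=1$. Theorem~\ref{thm:fund} gives an array $E$ with $\|E\|_\infty\leq(32m)^{2ds}=\Lambda^{\Oh(1)}$ and
\begin{equation}\label{eq:fund}
(g*E)_\alpha=\begin{cases}1,&\alpha=0,\\0,&\alpha\neq0,\end{cases}\qquad\text{whenever $|\alpha_r|<mb_r$ for all $r$.}
\end{equation}
Let $Q=\ZZ^d\cap\prod_r[0,mb_r)$. Let $h$ be the polynomial whose coefficients equal those of $E*P$ on $Q$ and vanish elsewhere.

\emph{The remainder.} Suppose that $\alpha\in Q$ and $\alpha_r\geq b_r-1$ for all $r$. Then $\alpha-\gamma\in Q$ for every exponent $\gamma$ of $g$, and~\eqref{eq:fund} gives
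\[
(gh)_\alpha=\sum_\gamma g_\gamma(E*P)_{\alpha-\gamma}=\sum_{\nu\in Q}P_\nu(g*E)_{\alpha-\nu}=P_\alpha.
\]
Consequently,
\[
P=gh+\sum_rv_r+v_{\rm out}.
\]
Here $v_{\rm out}$ collects the terms of $P-gh$ with exponents outside $Q$. The polynomial $v_r$ collects the terms with $\alpha\in Q$ for which $r$ is the first index satisfying $\alpha_r<b_r-1$. In particular, $v_r=0$ if $b_r=1$.

For $z\in Z$, the product $gh$ vanishes at $w^b(z)$. The polynomial $v_{\rm out}$ has $q^{\Oh(1)}$ terms, with coefficients at most $\Lambda^{\Oh(1)}\|P\|_\infty$, and each of its monomials has modulus at most $2^{-q}$ there. Hence~\eqref{eq:divide} holds with
\[
(R_rP)(w)=v_r(w_1,\ldots,2^{s/b_r}w_r,\ldots,w_d).
\]
This polynomial has degree less than $b_r=2b^{(r)}_r$ in $w_r$. It is therefore an $r$-thin element of $\mathcal P_{b^{(r)}}$, and the rescaling multiplies its coefficients by at most $2^s$.

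\emph{The cost.} For a general input, two convolutions of length $\Oh(m^d|b|)$ suffice. For thin inputs, note that $v_r$ depends on $h$ only through the slab $Q_r=\{\alpha\in Q:\alpha_r<b_r\}$, which has $m^{d-1}|b|$ elements. Multiplying this part of $h$ by $g$ costs $\Oh(m^{d-1}|b|L)=\Oh(m^d|b|)$, as $m\geq L$. If $P$ is $r$-thin, then computing $h$ on $Q_r$ is one more convolution of the same order of size.

Suppose instead that $P$ is $r'$-thin with $r'\neq r$. Cut $P$ into $m$ blocks along direction $r$, and cut $Q_r$ into $m$ blocks along direction $r'$. All these blocks have sides $\Oh(b_r)$ and $\Oh(b_{r'})$ in those two directions, and full sides in the others. The contribution of one input block to one output block is a convolution with a block of $E$. Each such convolution embeds in a cyclic one on a common array of $\Oh(m^{d-2}|b|)$ entries. Transform each input block once, form and accumulate the $m^2$ entrywise products, and transform each output block back once. The size is $\Oh(m^{d-1}|b|L+m^d|b|)=\Oh(m^d|b|)$.

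In every case the depth is $\Oh(L)$ and the gain is at most $q^{\Oh(1)}2^s(1+\|E\|_\infty)=\Lambda^{\Oh(1)}$.
\end{proof}

\subsubsection{Evaluation via repeated division}
One division turns a polynomial into as many as $d$ polynomials. Their number does not grow exponentially, because polynomials of the same shape can be added together.

\begin{theorem}\label{thm:eval}
Let $a$ be a power of two with $2\leq a\leq s$, and let $z_1,\ldots,z_J$ be any points in the closed unit polydisc, where $J\geq1$. There is a circuit that maps any $P$ of degree less than $ma$ to the values $P(2^{-s/a}z_j)$, with errors at most $2^{-q}\Lambda^{\Oh(L)}\|P\|_\infty$. It has size $\Oh((a^d+J)(mL)^d)$, depth $\Oh(L^2+\log J)$, and gain $\Lambda^{\Oh(L)}$.
\end{theorem}
\begin{proof}
The circuit has $\Oh(L)$ levels, indexed by $V=a^d,a^d/2,\ldots,2$. At level $V$, the points are divided into $\Oh((a^d+J)/V)$ groups of at most $V/2$ points each. Every group holds a polynomial $P_b\in\mathcal P_b$ for each shape of volume $V$. There are $\Oh(L^{d-1})$ such shapes. The \emph{current value} at a point $z$ of the group is
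\[
\sum_{|b|=V}P_b(w^b(z)).
\]
Initially there are $\lceil2J/a^d\rceil$ groups. Each holds $P$ in the shape $(a,\ldots,a)$ and zero in all other shapes, so the current values are exact.

To leave a level $V\geq4$, apply Lemma~\ref{lem:divide} to every $P_b$ of a group, with $Z$ the points of that group. Then split the group into two halves and give the results to both. A shape of volume $V/2$ arises as $b^{(r)}$ from at most one $b$ for each $r$. Its new polynomial is therefore a sum of at most $d$ thin polynomials, which we keep as separate summands. At the next level we apply each $R_r$ to these summands and add the results. At level $V=2$, each group has at most one point and $\Oh(m^d)$ coefficients, and we evaluate directly using stored monomials.

The first level involves a single shape and has size $\Oh((a^d+J)m^dL)$. Every later level has only thin inputs, and so has size
\[
\Oh\Big(\frac{a^d+J}{V}\cdot L^{d-1}\cdot m^dV\Big).
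\]
Summing over the levels gives the stated size. Each level has depth $\Oh(L)$ and gain $\Lambda^{\Oh(1)}$, and the initial copying has depth $\Oh(1+\log J)$. This gives the depth and the gain, and shows that all coefficients that occur are at most $\Lambda^{\Oh(L)}\|P\|_\infty$. By~\eqref{eq:divide}, each level changes a current value by at most $2^{-q}\Lambda^{\Oh(L)}\|P\|_\infty$. Summing these changes gives the error bound.
\end{proof}

\subsubsection{Assembling the transform}
Theorem~\ref{thm:eval} evaluates at interior points of the polydisc, while Lemma~\ref{lem:window} needs values on the torus. A Taylor shift connects the two. We combine two classical shift algorithms (see~\cite{GG}) so as to keep the gain small.

\begin{lemma}\label{lem:shift}
On polynomials of degree less than $T$, the map $U\mapsto U(\mathbf 1+w/m)$ has a circuit of size $\Oh(q^dL\log m)$, depth $\Oh(L^2)$, and gain $\Lambda^{\Oh(L)}$.
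\end{lemma}
\begin{proof}
We can treat one variable at a time, so take $d=1$. If $\deg U<s$, then the coefficient of $w^\alpha$ is
\[
m^{-\alpha}\frac{s^\alpha}{\alpha!}\sum_{\alpha\leq\nu<s}\frac{s^{\nu-\alpha}}{(\nu-\alpha)!}\cdot\frac{\nu!}{s^\nu}U_\nu.
\]
This is a convolution between two diagonal scalings, and all its constants are at most $e^s$.

In general, cut $U$ into $16m$ blocks of length $s$, shift each, and merge them in pairs. Merging $U_0+\zeta^\sigma U_1$ requires a multiplication by $(1+w/m)^\sigma$, whose coefficients are at most $e^{T/m}=e^{16s}$. There are $\Oh(\log m)$ stages, each of size $\Oh(qL)$, depth $\Oh(L)$, and gain $\Lambda^{\Oh(1)}$.
\end{proof}

\begin{lemma}\label{lem:interp}
If $n\geq s$, then for any $M$ points $t_j\in[0,2n]^d$ there is a circuit that interpolates with error $\epsilon/2$. It has size $\Oh((N+M)(mL)^d\log m)$, depth $\Oh(L^2+\log M)$, and gain $\Lambda^{\Oh(L)}$.
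\end{lemma}
\begin{proof}
Assign each $t_j$ to a nearest center $l_0\in s\ZZ^d\cap[0,2n]^d$. At each of these $\Oh(N/s^d)$ centers, form $U$ from the data $\phi_{l_0+l}$ as in~\eqref{eq:U}. Apply Lemma~\ref{lem:shift}, and let $P$ be the part of $U(\mathbf 1+w/m)$ of degree less than $q$. Since $q=ms$, these steps have total size $\Oh(Nm^dL\log m)$.

If $t_j$ is assigned to $l_0$, then every entry of
\[
w_j=m\big(e^{2\pi i(t_j-l_0)/T}-\mathbf 1\big)
\]
has modulus at most $\pi ms/T=\pi/16<1/2$. Hence truncating to $P$ changes the value at $w_j$ by at most $2^{-q}\Lambda^{\Oh(L)}$. Evaluate $P(w_j)$ by Theorem~\ref{thm:eval} with $a=s$ and $z_j=2w_j$, and divide by $\Omega(t_j-l_0)$. Over all centers, this has size $\Oh((N+M)(mL)^d)$.

By Lemma~\ref{lem:window} and~\eqref{eq:budget}, the total error is at most $2^{-q}\Lambda^{\Oh(L)}\leq\epsilon/2$. The bounds on depth and gain follow by composition.
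\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n\geq s$, combine Lemma~\ref{lem:interp} with the FFT of Section~\ref{sec:local}. Copying the FFT output to $I$ costs $\Oh(m^dN)$. If $n<s$, apply Theorem~\ref{thm:eval} directly, with $a=n$, $z_j=e^{-2\pi ix_j}$, and
\[
P(w)=\sum_kc_k2^{(s/n)(k_1+\cdots+k_d)}w^k.
\]
This scaling of the input has gain at most $2^{ds}$.

In both cases the circuit approximates $\tilde F_2$ entrywise to within $\epsilon/2$. Apart from the large FFT, its size is $\Oh((N+M)(mL)^d\log m)$, which is~\eqref{eq:cost}. Its depth is $D=\Oh(\log(NM)+L^2)$, and by~\eqref{eq:budget} its growth is at most $G=2^{\Oh(p/\log L)}$. By Lemma~\ref{lem:round}, rounding adds at most $(\epsilon/2)\|\underline c\|_1$ to the error if $u\leq\epsilon/(12DG)$. This gives~\eqref{eq:bits}. The planning cost is verified next.
\end{proof}

\subsection{Algorithmic details}\label{sec:details}
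\begin{itemize}
\item \textbf{Planning.} Before applying Theorem~\ref{thm:eval}, round the real and imaginary parts of its points toward zero to $2q$ bits. This changes each value by at most $q^{\Oh(1)}2^{-2q}\|P\|_\infty$, which is within the error allowance. Each $g$ is then a kernel vector, and each $E$ a minimum-norm solution, of a system over $\mathbb Q(i)$ of total bit length $p^{\Oh(1)}$. Exact linear algebra finds them in $p^{\Oh(1)}$ bit operations. In Lemma~\ref{lem:grid}, the same holds for the interpolants if all points $e^{2\pi it/\tau}$ are first moved to nearby rational points of the torus.

The discrete Fourier transforms of the fixed arrays lie in a cyclotomic field of degree $\Oh(q)$ and can be computed exactly. Taking norms shows that their nonzero entries have modulus at least $2^{-p^{\Oh(1)}}$, so they can be rounded to relative error $u$ in polynomial time. The remaining weights are elements of $\mathbb Q(i)$, unimodular phases, and values of $\Omega^{\pm1}$. The total planning cost is therefore $(N+M)(p+\log(NM))^{\Oh(1)}$ bit operations.

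\item \textbf{Trading operations for guard bits.} The proof works for any power of two $m$ with $L(\log_2L)^2\leq m\leq\sqrt p$. It gives $\Oh((N+M)(mL)^d\log m)$ in place of~\eqref{eq:cost}, and $\Oh(pL\log m/m)$ in place of the middle term of~\eqref{eq:bits}. Thus that term can be made $\Oh(p/L^A)$ for any fixed $A$, while the cost per sample and frequency remains a power of $L$.
\end{itemize}

\section{Other nonuniform transforms}\label{sec:other}
The usual reductions between the three types~\cite{DR,BMK} preserve our bounds on rounding errors.

\subsection{The transform of type I}\label{sec:one}
Reversing the edges of a circuit transposes both $C$ and $C^+$. It preserves the size, the depth, the growth, and the entrywise approximation error, and it turns an FFT into an FFT. By Lemma~\ref{lem:round}, Theorems~\ref{thm:main} and~\ref{thm:grid} therefore hold for $\tilde F_2^{\intercal}$ as well.

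\subsection{The transform of type III}\label{sec:three}
Let $(\tilde F_3)_{jk}=e^{-2\pi ix_j\cdot\omega_k}$, with at most $M$ samples $x_j\in[0,1]^d$ and at most $M$ frequencies $\omega_k\in[0,n]^d$.

\begin{theorem}
If $p\leq n$, then Theorem~\ref{thm:main} holds for $\tilde F_3$, with one FFT of size $\Oh(N)$.
\end{theorem}
\begin{proof}
After a unimodular scaling of the columns, we may assume that $x_j\in[-1/2,1/2]^d$. Let $S$ be the matrix computed by the circuit of Lemma~\ref{lem:interp} for the points $2\omega_k$. Taking $\xi=-\pi x_j$ shows that $\tilde F_3$ is entrywise within $\epsilon/2$ of $BS^{\intercal}$, where
\[
B_{jl}=e^{-2\pi i(x_j/2)\cdot l},\qquad l\in I.
\]
Since $T=\Oh(n)$, the matrix $B$ is, up to a unimodular scaling of its rows, part of a type II matrix with $\Oh(N)$ frequencies. Replace it by the circuit of Theorem~\ref{thm:main} for precision $\epsilon^2$, and call the resulting matrix $C$.

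The circuit for $S$ has gain $\Lambda^{\Oh(L)}$, so this replacement changes each entry by at most $\epsilon^2\Lambda^{\Oh(L)}\leq\epsilon/4$. For the same reason, the entries of $C^+(S^+)^{\intercal}$ are at most $2^{\Oh(p/\log L)}$. By Lemma~\ref{lem:round}, the word length~\eqref{eq:bits} keeps the rounding error below $(\epsilon/4)\|\underline c\|_1$.
\end{proof}

\appendix
\section{Constructing a fundamental solution via a lower bound for products}\label{sec:app}
Every nonzero difference operator with constant coefficients has a fundamental solution. This discrete form of the Malgrange--Ehrenpreis theorem is known~\cite{BHR,Ze}. Lemma~\ref{lem:divide} needs an explicit bound on a finite box that is uniform in the operator. As in the classical duality proof, we derive it from a lower bound for products.

Let $\TT^d$ be the unit torus and $\mu$ its normalized Haar measure. Let $m\geq2$ and $b_1,\ldots,b_d\geq1$ be integers, and put $\beta=b_1+\cdots+b_d$. Throughout, $g$ has degree less than $b_r$ in $w_r$ and satisfies $\|g\|_\infty=1$. We use Mahler's inequality~\cite{Ma} in the form
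\begin{equation}\label{eq:mahler}
\|g\|_\infty\leq2^\beta\exp\int_{\TT^d}\log|g|\,d\mu.
\end{equation}

\begin{lemma}\label{lem:product}
If $h$ has degree less than $2mb_r$ in each $w_r$, then
\[
\max_{\TT^d}|gh|\geq(32m)^{-\beta}\max_{\TT^d}|h|.
\]
\end{lemma}
\begin{proof}
Normalize so that $\max_{\TT^d}|h|=1$, and put $\rho=1-1/m$. For a univariate polynomial of degree at most $k$, the maximum modulus on $|w|=\rho$ is at least $\rho^k$ times that on $|w|=1$. This is the maximum principle for the reversed polynomial. Applying it in each variable gives a point $\zeta$ with $|\zeta_r|=\rho$ for all $r$ and
\[
|h(\zeta)|\geq\rho^{2m\beta}\geq16^{-\beta}.
\]
Let $\lambda_r$ be the Poisson measure of $\zeta_r$ on the unit circle, and let $\lambda=\lambda_1\times\cdots\times\lambda_d$. Since $\log|h|$ is subharmonic in each variable,
\begin{equation}\label{eq:h}
\int\log|h|\,d\lambda\geq\log|h(\zeta)|\geq-\beta\log16.
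\end{equation}

For $a\in\mathbb C$, the Poisson formula gives
\[
\int\log|w-a|\,d\lambda_r(w)=\begin{cases}\log|\zeta_r-a|,&|a|\geq1,\\ \log|1-\bar a\zeta_r|,&|a|<1.\end{cases}
\]
In both cases this is at least $\log\max(1,|a|)-\log m$. The integral of $\log|w-a|$ against Haar measure equals $\log\max(1,|a|)$. Now factor $g$ as a polynomial in $w_r$, with the other variables fixed. It follows that replacing Haar measure by $\lambda_r$ in that variable lowers the integral of $\log|g|$ by at most $b_r\log m$. As $\log|g|$ is bounded above, Fubini's theorem lets us do this in each variable in turn. With~\eqref{eq:mahler}, we obtain
\[
\int\log|g|\,d\lambda\geq\int\log|g|\,d\mu-\beta\log m\geq-\beta\log(2m).
\]
Adding this to~\eqref{eq:h} proves the lemma, because $\lambda$ is a probability measure on $\TT^d$.
\end{proof}

\begin{theorem}\label{thm:fund}
The equations~\eqref{eq:fund} are solvable, and their minimum-norm solution satisfies $\|E\|_2\leq(32m)^{2\beta}$.
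\end{theorem}
\begin{proof}
Let $\Delta=\{\alpha\in\ZZ^d:|\alpha_r|<mb_r\text{ for all }r\}$. The equations have a right-hand side of norm one and the matrix $H_{\alpha\nu}=g_{\alpha-\nu}$, where $\alpha\in\Delta$ and $\nu$ runs over the finitely many indices that occur.

Given $y\in\mathbb C^\Delta$, define
\[
h(w)=\sum_{\alpha\in\Delta}y_\alpha\prod_{r=1}^dw_r^{mb_r-1-\alpha_r}.
\]
This polynomial has degree less than $2mb_r$ in $w_r$. The entries $\sum_\alpha y_\alpha g_{\alpha-\nu}$ of $H^{\intercal}y$ are the coefficients of $gh$, of which at most $\prod_r3mb_r\leq(3m)^\beta$ are nonzero. The Cauchy--Schwarz inequality, Lemma~\ref{lem:product}, and Parseval's identity give
\[
\|H^{\intercal}y\|_2\geq(3m)^{-\beta/2}\max_{\TT^d}|gh|\geq(32m)^{-2\beta}\max_{\TT^d}|h|\geq(32m)^{-2\beta}\|y\|_2.
\]
Hence $H$ has full row rank, and its pseudoinverse has norm at most $(32m)^{2\beta}$.
\end{proof}

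\begin{thebibliography}{99}
\bibitem{BMK} A.~H. Barnett, J.~Magland, and L.~af Klinteberg, \emph{A parallel nonuniform fast Fourier transform library based on an ``exponential of semicircle'' kernel}, SIAM J. Sci. Comput., 41 (2019); arXiv:1808.06736.

\bibitem{BHR} C.~de Boor, K.~H\"ollig, and S.~Riemenschneider, \emph{Fundamental solutions for multivariate difference equations}, Amer. J. Math., 111 (1989).

\bibitem{BM} A.~Borodin and R.~Moenck, \emph{Fast modular transforms}, J. Comput. System Sci., 8 (1974), pp.~366--386.

\bibitem{DR} A.~Dutt and V.~Rokhlin, \emph{Fast Fourier transforms for nonequispaced data}, SIAM J. Sci. Comput., 14 (1993), pp.~1368--1393.

\bibitem{GG} J.~von zur Gathen and J.~Gerhard, \emph{Fast algorithms for Taylor shifts and certain difference equations}, in Proc. ISSAC, 1997.

\bibitem{GHHKS} S.~Ghosh, P.~Harsha, S.~Herdade, M.~Kumar, and R.~Saptharishi, \emph{Fast numerical multivariate multipoint evaluation}, in Proc. FOCS, 2023; arXiv:2304.01191.

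\bibitem{Hi} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{Ho} J.~van der Hoeven, \emph{Faster Chinese remaindering}, HAL preprint, 2016.

\bibitem{HL1} J.~van der Hoeven and G.~Lecerf, \emph{Fast amortized multi-point evaluation}, J. Complexity, 67 (2021), 101574.

\bibitem{HL2} J.~van der Hoeven and G.~Lecerf, \emph{Amortized multi-point evaluation of multivariate polynomials}, J. Complexity, 74 (2023).

\bibitem{Ma} K.~Mahler, \emph{On some inequalities for polynomials in several variables}, J. London Math. Soc., 37 (1962), pp.~341--344.

\bibitem{Mo} G.~Moroz, \emph{New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems}, in Proc. FOCS, 2021; arXiv:2106.02505.

\bibitem{NRS} V.~Neiger, J.~Rosenkilde, and G.~Solomatov, \emph{Generic bivariate multi-point evaluation, interpolation and modular composition with precomputation}, in Proc. ISSAC, 2020; arXiv:2003.12468.

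\bibitem{OA} OpenAI, \emph{An explicit power saving for the exact discrete Fourier transform}, preprint, 2026, \texttt{github.com/openai/math}.

\bibitem{RT} D.~Ruiz-Antol\'in and A.~Townsend, \emph{A nonuniform fast Fourier transform based on low rank approximation}, SIAM J. Sci. Comput., 40 (2018); arXiv:1701.04492.

\bibitem{Ze} D.~Zeilberger, \emph{The discrete analog of the Malgrange--Ehrenpreis theorem}, arXiv:1107.4380, 2011.
\end{thebibliography}

\end{document}
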